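# Instance-optimal high-precision shadow tomography with a persistent quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gong and Zhou described the high-precision cost of estimating $m$ given observables with single-copy measurements by $\Gamma/\varepsilon^2$, where $\Gamma$ is defined through the inverse Fisher information. They also showed that measuring $c$ copies at a time saves at most a factor $c$. This leaves open what a small quantum computer can do, since a few qubits that are never reset can entangle any number of copies.

We prove that a persistent memory of $k$ qubits saves at most a factor $(k+1)\log^3(\Gamma/\varepsilon^2)$, up to a constant. This holds for every set of observables, every $L_p$ error and arbitrary estimators, once $\varepsilon\lesssim\sqrt\Gamma/m$. The memory may be much larger than one copy, and the linear dependence on $k$ is optimal. Up to polynomial factors in the number of qubits and in $\log(\Gamma/\varepsilon^2)$, the single-copy rate is therefore optimal for every polynomial-size quantum computer. For every set of Pauli observables we determine the cost on such computers at all precisions. The main tool is a square-root inequality for likelihood functions, which lets us pay for the memory once per time scale instead of once per copy.

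## 1 Introduction

The cost of predicting many properties of an unknown quantum state depends on how its copies are measured. For all Pauli observables on $n$ qubits, single-copy measurements need about $2^n/\varepsilon^2$ copies [2, 3]. Bell measurements on pairs need $O(n/\varepsilon^4)$ [3, 4]. Joint measurements on very large batches need only $\mathrm{poly}(n)/\varepsilon^2$ [5, 6, 7].

Chen, Gong and Zhou [1] explained the failure of small batches at high precision, for arbitrary observables. They showed that a $c$-copy measurement has at most $c^2$ times the Fisher information of some single-copy measurement.

Hardware, however, limits the number of qubits rather than the number of copies that become entangled. A device can load a copy, couple it to a register, measure it, and keep the register for the next copy. With $\mathrm{poly}(n)$ qubits it can perform one entangled measurement on exponentially many copies. The $c$-copy bound says nothing about such a device. This raises a question:

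> *Does the high-precision barrier limit only the number of copies measured together, or does it limit every small quantum computer?*

We show that it limits every small quantum computer. For each set of observables, $k$ qubits of memory obey the same bound as $k$ jointly measured copies, up to logarithms.

## 2 Results

### 2.1 Two problems and one class of protocols

Fix linearly independent traceless observables $O_1,\dots,O_m$ on $\mathbb C^d$ and dual indices $p,q\in[1,\infty]$. Write $o(\rho)=(\operatorname{tr}O_a\rho)_{a\le m}$. Both problems below come from [1]. We require success probability $2/3$ on every input.

**Problem 1 (Estimation).** Output $\hat o$ with $\|\hat o-o(\rho)\|_p\le\varepsilon$.

**Problem 2 (Oblivious estimation).** After all measurements, receive $\alpha$ with $\|\alpha\|_q\le1$ and output $\alpha\cdot o(\rho)$ to within $\varepsilon$.

Choose linear coordinates $u\mapsto\Delta(u)$ on traceless Hermitian matrices such that $\operatorname{tr}(O_a\Delta(u))=u_a$ for $a\in A=\{1,\dots,m\}$. Let $I(\rho_0,M)$ be the Fisher information matrix (FIM) of a single-copy POVM $M$ on $\rho_0+\Delta(u)$ at $u=0$. For Problems 1 and 2 respectively, put

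$$\mathcal R(V)=\big\|(\sqrt{V_{aa}})_a\big\|_p^2\qquad\text{or}\qquad \mathcal R(V)=\max_{\|\alpha\|_q\le1}\alpha^\top V\alpha .$$

Then

$$\Gamma=\sup_{\rho_0\succ0}\ \inf_M\ \mathcal R\big((I(\rho_0,M)^{-1})_{AA}\big)$$

is the quantity $\Gamma_p$ or $\Gamma_p^{\rm ob}$ of [1]. It does not depend on the coordinates.

**Definition 2.1.** A *$(c,k)$-protocol* has a $k$-qubit register in a fixed initial state. In each round it applies an arbitrary instrument to the register and $c$ fresh copies. It records the outcome and keeps only the register. Each instrument may depend on all earlier outcomes. The answer is computed from the transcript.

Classical memory, running time and workspace within a round are unlimited. A final measurement of the register is part of the last round. The protocols of [1] are the case $k=0$. A $k$-qubit computer with mid-circuit measurements runs a $(1,k)$-protocol.

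For a protocol using $N$ copies in total, set

$$G=(c+k\log 2N)\log^2 2N .$$

### 2.2 Fisher information with memory

Write $|\theta|$ for the Euclidean norm and $\Delta_\theta=\sum_i\theta_i\Delta_i$.

**Theorem 2.2 (Fisher information bound).** Let $\rho$ be a full-rank state. Let $\Delta_1,\dots,\Delta_r$ be traceless Hermitian matrices with $\pm\Delta_\theta\preceq|\theta|\rho$ for all $\theta\in\mathbb R^r$. Run any $(c,k)$-protocol on $N$ copies of $\rho+\Delta_\theta$. The FIM $I$ of its transcript at $\theta=0$ satisfies

$$\operatorname{tr}I\le C\,NG,$$

where $C$ is an absolute constant.

Neither $r$ nor $d$ appears. Under the same hypothesis, single-copy measurements give $\operatorname{tr}I\le N$, while unrestricted measurements can give order $rN$.

### 2.3 Estimation of arbitrary observables

**Theorem 2.3 (Lower bound for every instance).** There is an absolute constant $\kappa>0$ such that, for $\varepsilon\le\kappa\sqrt\Gamma/m$, every $(c,k)$-protocol solving Problem 1 or 2 has $NG\ge\kappa\Gamma/\varepsilon^2$. In particular,

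$$N=\Omega\!\left(\frac{\Gamma}{(c+k)\,\varepsilon^2\log^3(\Gamma/\varepsilon^2)}\right).$$

No unbiasedness or moment condition is placed on the estimator.

Single-copy measurements solve either problem with $O(d^3+\Gamma\log(2m)/\varepsilon^2)$ copies [1, Section 9]. This gives the following.

**Corollary 2.4 (Instance optimality).** Let $c,k\le\mathrm{polylog}(d)$ and $\varepsilon\le\sqrt\Gamma\min\{\kappa/m,d^{-3/2}\}$. The sample complexity of either problem over $(c,k)$-protocols is $\Gamma/\varepsilon^2$, up to factors polynomial in $\log d$ and $\log(\Gamma/\varepsilon^2)$.

### 2.4 Pauli observables

Let $\mathcal P=\{P_1,\dots,P_m\}$ be distinct non-identity Pauli strings on $n$ qubits, and consider Problem 1 with $p=\infty$. Define

$$\beta(\mathcal P)=\max_\rho\sum_a\operatorname{tr}(P_a\rho)^2,\qquad \delta(\mathcal P)=\min_w\max_\rho\sum_a w_a\operatorname{tr}(P_a\rho)^2,$$

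where $w$ ranges over probability vectors.

**Theorem 2.5 (Every Pauli set, every precision).** For $\varepsilon\le\kappa$, every $(c,k)$-protocol for $\mathcal P$ has

$$NG=\Omega\!\left(n^{-12}\min\left\{\frac1{\delta(\mathcal P)\varepsilon^2},\ \frac1{\varepsilon^4}\right\}\right).$$

Chen, Gong and Ye achieve $O(\log(2m)/(\delta\varepsilon^2))$ without memory and $O(n/\varepsilon^4)$ with $n$ qubits [3, Theorems 3 and 6]. So for $c=1$ and $n\le k\le\mathrm{poly}(n)$, Theorem 2.5 is tight up to $\mathrm{poly}(n,\log(1/\varepsilon))$. For the set of all Paulis, it shows that the rate $\mathrm{poly}(n)/\varepsilon^2$ needs $\min\{2^n,\varepsilon^{-2}\}$ qubits, up to the same factors.

The dependence on $k$ cannot be improved in general.

**Proposition 2.6 (A matching protocol).** For $\varepsilon\le1/(2m)$, some $(1,k)$-protocol for $\mathcal P$ uses

$$N=O\!\left(\frac{\beta(\mathcal P)\log 2m}{\varepsilon^2}\Big(1+\frac{m\log(1/\varepsilon)}{k+1}\Big)\right).$$

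Anticommuting strings have $\beta=1$ and $\Gamma_\infty\ge m$. Their cost is therefore $\varepsilon^{-2}(1+m/(k+1))$ up to logarithms. Section 10 also gives sets with $m\ge2^n/\mathrm{poly}(n)$ and $\beta\le\mathrm{poly}(n)$, so the linear tradeoff extends to exponentially large $k$.

| Observables | Protocols | Lower bound on $N$ |
|---|---|---|
| Arbitrary, small $\varepsilon$ [1] | $(c,0)$ | $\Gamma_p^{\rm ob}/(c\varepsilon^2)$ |
| All Paulis, constant $\varepsilon$ [2] | $(1,k)$, $k\le n$ | $2^{(n-k)/3}$ |
| All Paulis, $\varepsilon<1/c$ [3] | $(c,0)$ | $\min\{2^n/(c\varepsilon^2),1/(c^3\varepsilon^4)\}$ |
| Arbitrary, small $\varepsilon$ (Theorem 2.3) | $(c,k)$ | $\Gamma/(G\varepsilon^2)$ |
| Any Pauli set (Theorem 2.5) | $(c,k)$ | $\min\{1/(\delta\varepsilon^2),1/\varepsilon^4\}/(n^{12}G)$ |

## 3 Technical overview

### 3.1 Cutting the protocol

Without memory, Fisher information adds over rounds. With memory, a late outcome can reveal information about every earlier copy.

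We can separate the past from the future by replacing the register with the maximally mixed state. This costs a factor $2^k$ in likelihood. Paying it in every round gives a useless bound.

### 3.2 Taking square roots

We work with a Gaussian-weighted version of the summed maximum likelihood. It has two properties.

First, it is submultiplicative under concatenation, up to the factor $2^k$. Second, roughly doubling the precision of the Gaussian weight replaces it by its square root. The second property holds for every measurement. It comes from the Cauchy–Schwarz inequality and the approximation $\rho_\theta\rho_z^{-1}\rho_{\theta'}\approx\rho_{\theta+\theta'-z}$.

Doubling both the length and the precision therefore sends a bound $S$ to $(2^kS^2)^{1/2}=2^{k/2}S$. After $\log N$ doublings, the memory has cost only $2^{O(k\log N)}$. Finally, a large score forces a large likelihood ratio nearby, and this bounds the Fisher information.

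### 3.3 From $\Gamma$ to a hard family

Convex duality turns $\Gamma$ into a family of perturbations satisfying the hypothesis of Theorem 2.2. This step changes the reference state, which is allowed because the protocol must work on all states. The van Trees inequality then bounds the risk.

## 4 Outlook

**Memory versus batch size.** Theorem 2.3 is sharp as a universal statement, but a given instance may gain much less than $k$. Is a $k$-qubit memory equivalent, on every instance and up to logarithms, to measurements on $k$ copies?

**Logarithms.** We do not claim that the exponent 3 is optimal. The bound weakens as $N$ grows, so it gives no uniform constant in the strict limit $\varepsilon\to0$.

**Moderate precision.** Some threshold on $\varepsilon$ is necessary, because Bell measurements save an exponential factor at constant $\varepsilon$. We do not determine the cost above the threshold for general observables, or for Paulis with $k<n$.

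## 5 Related works

**Bounded batches.** Besides [1, 3], tradeoffs between batch size and sample complexity are known for state tomography [8, 9, 10]. These models keep no quantum information between batches. The use of a trace bound on the FIM goes back to Gill and Massar [11].

**Persistent memory.** The $(1,k)$ model was studied by Chen, Cotler, Huang and Li [2]. Later work treats stabilizer states [12], low-weight Paulis and Majorana correlations [13, 14, 15]. These results concern particular families and registers no larger than one copy.

Chen, Gong and Ye [3] asked whether their Pauli tradeoffs change when the lifetime of the memory is unrestricted. Theorem 2.5 shows that they do not, up to $\mathrm{poly}(n,\log(1/\varepsilon))$, when $n\le k\le\mathrm{poly}(n)$. The same holds for smaller $k$ when $\varepsilon\le2^{-n/2}$.

**Borrowed ideas.** A classical analogue of our linear dependence on $k$ is the bound of Barnes, Han and Özgür [16] for $k$-bit messages with sub-Gaussian scores. Here the transcript is unlimited and only the quantum register is small.

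Summed maximum likelihoods are due to Shtarkov [17]. Replacing a register by the maximally mixed state is standard, for example in work on quantum advice [18]. Our duality step follows the idea of Hayashi's dual formulation of the attainable Cramér–Rao bound [19]. Proposition 2.6 uses the familiar weak coupling to pointers, close to Sinha's read-once algorithm [20]. We include it only to show sharpness.

## 6 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\mathbb 1$ for the identity. The symbol $\log$ denotes the base-2 logarithm. Outcome sets are taken to be finite. The transcript of a protocol is then the outcome of a POVM $\{E_x\}$ on all $N$ copies. We discard zero elements.

Both functionals $\mathcal R$ are continuous, homogeneous of degree one and monotone in the semidefinite order. The proofs use two published results.

**Lemma 6.1 (Van Trees inequality; see [21]).** Let $\theta$ have a compactly supported $C^1$ prior density with finite Fisher matrix $I_{\rm pr}$. Suppose the outcome probabilities are smooth and positive on its support, and let $\bar I$ be the prior average of their FIM. Every estimator satisfies

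$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\bar I+I_{\rm pr})^{-1}.$$

**Lemma 6.2 (Liu [22, Lemma 3.1], rank-one case).** Let $V_1,\dots,V_s$ be Hermitian operators on $n$ qubits with $\|V_i\|\le1$ and $s\le4^n$. For independent uniform signs $\varsigma_i$,

$$\mathbb E\sup_X\Big|\sum_i\varsigma_i|\operatorname{tr}V_iX|^2\Big|\le Cn^3\sup_X\Big(\sum_i|\operatorname{tr}V_iX|^2\Big)^{1/2},$$

where $X$ ranges over rank-one matrices of Frobenius norm at most one.

## 7 Fisher information of protocols with memory

This section proves Theorem 2.2.

### 7.1 A globally defined family

Put $B_\theta=\rho^{-1/2}\Delta_\theta\rho^{-1/2}$, so that $\|B_\theta\|\le|\theta|$. For all $\theta\in\mathbb R^r$ define

$$\phi(\theta)=\frac{\theta}{1+|\theta|^2},\qquad A_\theta=\mathbb 1+B_{\phi(\theta)},\qquad \rho_\theta=\rho^{1/2}A_\theta\rho^{1/2}=\rho+\Delta_{\phi(\theta)} .$$

Since $|\phi|\le\frac12$, we have $\frac12\mathbb 1\preceq A_\theta\preceq\frac32\mathbb 1$, and each $\rho_\theta$ is a state. This family has the same derivative at $0$ as $\rho+\Delta_\theta$, and hence the same FIM there.

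**Lemma 7.1.** Let $E\succeq0$ act on $t$ copies. For all $z,w,w'\in\mathbb R^r$,

$$\Big|\operatorname{tr}E\,(\rho_{z+w}\rho_z^{-1}\rho_{z+w'})^{\otimes t}\Big|\le e^{6t(|w|^2+|w'|^2)}\operatorname{tr}E\rho_{z+w+w'}^{\otimes t}.$$

*Proof.* Write $s=|\theta|$. The symmetric matrix $D\phi$ has eigenvalues $(1+s^2)^{-1}$ and $(1-s^2)(1+s^2)^{-2}$, so $\|D\phi\|\le1$. Differentiating again gives

$$\|D^2\phi\|\le\frac{6s}{(1+s^2)^2}+\frac{8s^3}{(1+s^2)^3}\le4 .$$

We have the identity

$$A_{z+w}A_z^{-1}A_{z+w'}=(A_{z+w}+A_{z+w'}-A_z)+(A_{z+w}-A_z)A_z^{-1}(A_{z+w'}-A_z).$$

The first bracket is within $4|w||w'|$ of $A_*:=A_{z+w+w'}$. The last term has norm at most $2|w||w'|$. Hence $W=A_*^{-1/2}A_{z+w}A_z^{-1}A_{z+w'}A_*^{-1/2}$ satisfies

$$\|W\|\le1+12|w||w'|\le e^{6(|w|^2+|w'|^2)}.$$

Let $K=\rho^{1/2}A_*^{1/2}$. Then $\rho_{z+w}\rho_z^{-1}\rho_{z+w'}=KWK^\dagger$ and $KK^\dagger=\rho_{z+w+w'}$. The operator $(K^\dagger)^{\otimes t}EK^{\otimes t}$ is positive, so its trace against $W^{\otimes t}$ is at most $\|W\|^t$ times its trace in absolute value. ∎

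### 7.2 Weighted likelihood sums

For $b>0$, call a finitely supported nonnegative measure $\nu$ on $\mathbb R^r$ a *$b$-packing* if

$$\int e^{-b|\theta-y|^2}\,d\nu(\theta)\le1\qquad\text{for all }y\in\mathbb R^r .$$

Let $N_j=c2^j$. For a protocol with $2^j$ rounds, write $f_x(\theta)=\operatorname{tr}E_x\rho_\theta^{\otimes N_j}$. For $a,b>0$ define

$$S_j(a,b)=\sup\ \sum_x\int f_x(\theta)\,e^{-a|\theta-z|^2}\,d\nu_x(\theta).$$

The supremum is over all $(c,k)$-protocols with $2^j$ rounds, all centres $z$, and all choices of one $b$-packing $\nu_x$ per transcript.

A unit point mass is always a packing, so $S_j\ge1$. Also, $S_j(a,b)$ is nondecreasing in $b$.

**Lemma 7.2 (One round).** $S_0(b,b)\le3^c$.

*Proof.* Since $\rho_\theta\preceq3\rho_z$, we have $f_x(\theta)\le3^cf_x(z)$. Apply the packing condition at $y=z$ and sum over $x$. ∎

**Lemma 7.3 (Concatenation).** For all $a,h,b>0$,

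$$S_{j+1}(a,b)\le2^k\,S_j(a,h)\,S_j(h,b).$$

*Proof.* We may assume that the right side is finite. Split the transcript into halves $(x,x')$. After the first half, the unnormalized state of the register has trace $f_x(\theta)$. It is therefore at most $2^kf_x(\theta)$ times the maximally mixed state. Hence

$$f_{x,x'}(\theta)\le2^kf_x(\theta)\,g^x_{x'}(\theta),$$

where $g^x$ is the likelihood of the continuation after $x$, started from a maximally mixed register. That continuation is a protocol with $2^j$ rounds.

Given $b$-packings $\nu_{x,x'}$, put $d\mu_x=\sum_{x'}g^x_{x'}\,d\nu_{x,x'}$. The definition of $S_j(h,b)$, with centre $y$, gives

$$\int e^{-h|\theta-y|^2}d\mu_x\le S_j(h,b)\qquad\text{for every }y.$$

So $\mu_x/S_j(h,b)$ is an $h$-packing. Therefore

$$\sum_{x,x'}\int f_{x,x'}\,e^{-a|\theta-z|^2}d\nu_{x,x'}\le2^k\sum_x\int f_x\,e^{-a|\theta-z|^2}d\mu_x\le2^kS_j(a,h)S_j(h,b).\qquad∎$$

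**Lemma 7.4 (Square root).** For all $a,b>0$,

$$S_j\Big(2a+6N_j,\ \frac{4ab}{a+b}\Big)\le S_j(a,b)^{1/2}.$$

*Proof.* Put $a'=2a+6N_j$ and $b'=4ab/(a+b)$. Fix a protocol, a centre $z$ and $b'$-packings $\nu_x$. Let $\tilde\nu_x$ be the image of the measure

$$e^{-a|\theta-\theta'|^2}\,d\nu_x(\theta)\,d\nu_x(\theta')$$

under the map $(\theta,\theta')\mapsto\theta+\theta'-z$.

**Step 1: $\tilde\nu_x$ is a $b$-packing.** Fix $y$, and put $s=\theta-(y+z)/2$ and $s'=\theta'-(y+z)/2$. Then $\theta+\theta'-z-y=s+s'$, and

$$b|s+s'|^2+a|s-s'|^2=(a+b)\Big|s'-\frac{a-b}{a+b}\,s\Big|^2+b'|s|^2 .$$

Integrate the exponential of minus this expression, first over $\theta'$ and then over $\theta$. Since $a+b\ge b'$, the packing condition bounds each integration by one.

**Step 2: Cauchy–Schwarz.** Put

$$R=\rho_z^{\otimes N_j},\qquad T_x=\int\rho_\theta^{\otimes N_j}e^{-a'|\theta-z|^2}d\nu_x(\theta).$$

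The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives

$$(\operatorname{tr}E_xT_x)^2\le f_x(z)\operatorname{tr}(E_xT_xR^{-1}T_x).$$

Expand $T_xR^{-1}T_x$ as a double integral. Apply Lemma 7.1 with $w=\theta-z$ and $w'=\theta'-z$. The remaining Gaussian weight is

$$e^{-2a(|w|^2+|w'|^2)}=e^{-a|w+w'|^2}e^{-a|w-w'|^2}.$$

Thus

$$(\operatorname{tr}E_xT_x)^2\le f_x(z)\int f_x(\theta)\,e^{-a|\theta-z|^2}d\tilde\nu_x(\theta).$$

Take square roots and sum over $x$. Cauchy–Schwarz, the identity $\sum_xf_x(z)=1$ and Step 1 give $\sum_x\operatorname{tr}E_xT_x\le S_j(a,b)^{1/2}$. ∎

### 7.3 Induction over time scales

**Lemma 7.5.** Fix an integer $\ell\ge1$. For $0\le j\le\ell$ and every $t\ge t_j:=24\ell^2+12\ell j$,

$$\ln S_j\big(N_j(t+12j),\,N_jt\big)\le K_j:=c\ln3+\tfrac12jk\ln2 .$$

*Proof.* The case $j=0$ is Lemma 7.2. Assume the claim for some $j<\ell$. Put $\Lambda=12j$ and let $t\ge t_j$. Apply Lemma 7.3, using the claim at $t+\Lambda$ and at $t$:

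$$\ln S_{j+1}\big(N_j(t+2\Lambda),\,N_jt\big)\le2K_j+k\ln2=2K_{j+1}.$$

Since $N_{j+1}=2N_j$, Lemma 7.4 yields

$$\ln S_{j+1}\Big(N_{j+1}(t+2\Lambda+6),\ N_{j+1}\Big(t+\Lambda-\frac{\Lambda^2}{t+\Lambda}\Big)\Big)\le K_{j+1}.$$

We have $\Lambda^2\le144\ell^2\le6t$. By monotonicity, the second argument may be lowered to $N_{j+1}t'$, where $t'=t+\Lambda-6$. The first argument equals $N_{j+1}(t'+12(j+1))$. Every $t'\ge t_{j+1}$ arises from some $t\ge t_j$, because $\Lambda\le12\ell$. ∎

### 7.4 Conversion to Fisher information

*Proof of Theorem 2.2.* Add idle rounds so that there are $2^\ell$ rounds, with $\ell\ge1$. This at most doubles $N$, so assume $N=N_\ell$. Put $a=N(36\ell^2+12\ell)$. Lemma 7.5, with centre $0$ and point masses, gives

$$\sum_xf_x(\theta_x)\,e^{-a|\theta_x|^2}\le e^{K_\ell}\qquad\text{for every choice of points }\theta_x. \tag{7.1}$$

Define the state $\tau_x=(\rho^{1/2})^{\otimes N}E_x(\rho^{1/2})^{\otimes N}/f_x(0)$ and the score $v_x=\nabla f_x(0)/f_x(0)$. With superscripts labelling copies,

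$$\theta\cdot v_x=\sum_{i=1}^N\operatorname{tr}\tau_xB_\theta^{(i)},$$

so $|v_x|\le N$. Jensen's inequality and the bound $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$ give

$$\frac{f_x(\theta)}{f_x(0)}=\operatorname{tr}\Big[\tau_x\exp\sum_i\ln A_\theta^{(i)}\Big]\ge\exp\big(\phi(\theta)\cdot v_x-N|\theta|^2\big).$$

Take $\theta_x=v_x/(8a)$. Then $|\theta_x|\le1$, so $\phi(\theta_x)\cdot v_x\ge|v_x|^2/(16a)$. Also $(N+a)|\theta_x|^2\le|v_x|^2/(32a)$. Substituting into (7.1),

$$\sum_xf_x(0)\,e^{|v_x|^2/(32a)}\le e^{K_\ell}.$$

By Jensen's inequality,

$$\operatorname{tr}I=\sum_xf_x(0)|v_x|^2\le32aK_\ell=O\big(N\ell^2(c+k\ell)\big).\qquad∎$$

## 8 Lower bounds for estimation

### 8.1 A hard family for every instance

**Lemma 8.1.** There are a full-rank state $\sigma$ and traceless Hermitian matrices $\Delta_1,\dots,\Delta_r$, with $r\le m$, such that the following hold for $H_{ai}=\operatorname{tr}O_a\Delta_i$.

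1. $\pm\Delta_\theta\preceq|\theta|\sigma$ for all $\theta$.
2. $\operatorname{tr}(X)\,\mathcal R(HX^{-1}H^\top)\ge\Gamma/2$ for all real $r\times r$ matrices $X\succ0$.

*Proof.* **Step 1: Separation.** Choose $\rho_0\succ0$ at which the infimum defining $\Gamma$ is at least $\Gamma/2$. The set $\mathcal I$ of single-copy FIMs at $\rho_0$ is convex, since one can randomize between POVMs and record the choice. It contains a positive definite matrix, and it is disjoint from

$$\mathcal C=\{X\succ0:\ \mathcal R((X^{-1})_{AA})<\Gamma/2\}.$$

The set $\mathcal C$ is nonempty, open and closed under adding positive semidefinite matrices.

It is also convex. Indeed, for $\alpha\ne0$ the function $1/(\alpha^\top X^{-1}\alpha)=\min_{\alpha\cdot u=1}u^\top Xu$ is concave in $X$, so $(\alpha^\top X^{-1}\alpha)^{1/2}$ is convex. The function $\mathcal R((X^{-1})_{AA})^{1/2}$ is a maximum or a $p$-norm of such functions.

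Hence there are a symmetric $W\ne0$ and a number $h$ with $\operatorname{tr}WI\le h<\operatorname{tr}WX$ for all $I\in\mathcal I$ and $X\in\mathcal C$. Upward closure forces $W\succeq0$. The positive definite element of $\mathcal I$ then forces $h>0$, and we normalize to $h=1$. Scaling an arbitrary $X\succ0$ until it enters $\mathcal C$ gives

$$\operatorname{tr}(WX)\,\mathcal R((X^{-1})_{AA})\ge\Gamma/2. \tag{8.1}$$

Write $W=UU^\top$, where $U$ has independent columns $u_1,\dots,u_r$, and put $\Delta_i=\Delta(u_i)$. Then $H$ consists of the first $m$ rows of $U$. Complete $U$ to an invertible matrix $\bar U$. Apply (8.1) to $\bar U^{-\top}(X\oplus\lambda\mathbb 1)\bar U^{-1}$ and let $\lambda\to\infty$. This proves property 2.

**Step 2: The reference state.** For $E\succeq0$ let

$$f(E)=\frac{\sum_i(\operatorname{tr}E\Delta_i)^2}{\operatorname{tr}E\rho_0},\qquad F(E)=\sup\Big\{\sum_xf(E_x):E_x\succeq0,\ \sum_xE_x=E\Big\},$$

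with $f(0)=0$. Since $\rho_0\succ0$, the function $F$ is finite. It is homogeneous and superadditive, hence concave. Step 1 gives $F(\mathbb 1)\le1$.

Let $Y$ be a supergradient of $F$ at the interior point $\mathbb 1$. Homogeneity gives $\operatorname{tr}Y=F(\mathbb 1)$ and

$$0\le f(E)\le F(E)\le\operatorname{tr}EY\qquad\text{for all }E\succeq0.$$

So $Y\succeq0$. Increase $Y$ to a state, and put $\sigma=(\rho_0+Y)/2$. For all $E\succeq0$,

$$|\operatorname{tr}E\Delta_\theta|\le|\theta|\sqrt{\operatorname{tr}(E\rho_0)\operatorname{tr}(EY)}\le|\theta|\operatorname{tr}E\sigma .$$

This is property 1.

**Step 3: The number of parameters.** Suppose $r>m$. Rotate $\mathbb R^r$ so that only the first $m$ columns of $H$ can be nonzero, and discard the other directions. Property 1 is preserved. For property 2, apply its previous form to $X\oplus\eta\mathbb 1$ and let $\eta\to0$. ∎

### 8.2 Proof of Theorem 2.3

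**Step 1: Amplification.** Put $L=60$ and $\varepsilon'=3\varepsilon$. Repeat the protocol a constant number of times, resetting the register between runs. Return an answer that lies within $2\varepsilon$ of more than half of the answers, if one exists. This is a $(c,k)$-protocol with $O(N)$ copies, error $\varepsilon'$ and failure probability at most $L^{-4}$.

**Step 2: The prior.** Take the family of Lemma 8.1, and let

$$\gamma=\inf_{X\succ0}\operatorname{tr}(X)\,\mathcal R(HX^{-1}H^\top)\ge\Gamma/2 .$$

Choose a trace-one matrix whose value is at most $2\gamma$, and add $\mathbb 1/r$ to it. The result $X_*$ satisfies

$$\operatorname{tr}X_*=2,\qquad X_*\succeq\mathbb 1/r,\qquad \mathcal R(HX_*^{-1}H^\top)\le2\gamma .$$

Let $\xi_1,\dots,\xi_r$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Each has Fisher information $\pi^2$. Set

$$\theta=\lambda X_*^{-1/2}\xi,\qquad\lambda=L^3\varepsilon'/\sqrt\gamma .$$

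Then $\operatorname{tr}I_{\rm pr}=2\pi^2/\lambda^2$. For small enough $\kappa$, the hypothesis on $\varepsilon$ gives $|\theta|\le\lambda r\le\frac12$.

Run the amplified protocol on $\sigma+\Delta_\theta$. This state dominates $\sigma/2$, so Theorem 2.2 applies at it with directions $\Delta_i/2$. Averaging over the prior,

$$\operatorname{tr}\bar I=O(NG). \tag{8.2}$$

Let $V$ be the mean square error matrix of the posterior mean of $H\theta$. Lemma 6.1 gives $V\succeq H(\bar I+I_{\rm pr})^{-1}H^\top$. By the definition of $\gamma$,

$$\gamma\le\big(\operatorname{tr}\bar I+2\pi^2/\lambda^2\big)\,\mathcal R(V). \tag{8.3}$$

**Step 3: From success probability to mean square error.** Fix a coordinate vector $\alpha$ in Problem 1, or a vector with $\|\alpha\|_q\le1$ in Problem 2. Put

$$Z=\alpha^\top H\theta,\qquad s_\alpha^2=\lambda^2\alpha^\top HX_*^{-1}H^\top\alpha .$$

The $\xi_i$ are independent, symmetric and bounded by one, so $\mathbb EZ^4\le3s_\alpha^4$.

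Subtracting the known number $\alpha\cdot o(\sigma)$ from the protocol's answer gives an estimate $\hat Z$. Let $\mu_\alpha=\mathbb E[\,|\hat Z-Z|\,\mathbf 1_{\rm success}]$.

Clip both $\hat Z$ and $Z$ to $[-Ls_\alpha,Ls_\alpha]$. The clipped values differ by at most $\min\{|\hat Z-Z|,2Ls_\alpha\}$. By the fourth moment bound, clipping changes $Z$ by at most $\sqrt3s_\alpha/L$ in $L^2$. The posterior mean is at least as accurate as the clipped $\hat Z$. Separating success from failure gives

$$\sqrt{\alpha^\top V\alpha}\le\sqrt{2Ls_\alpha\mu_\alpha}+\frac{2s_\alpha}L+\frac{\sqrt3s_\alpha}L\le\frac{5s_\alpha}L+\frac{L^2\mu_\alpha}2 .$$

In Problem 2, each $\mu_\alpha\le\varepsilon'$. In Problem 1, all coordinates share one success event, so Jensen's inequality gives $\|(\mu_{e_a})_a\|_p\le\varepsilon'$. Taking the maximum or the $p$-norm,

$$\sqrt{\mathcal R(V)}\le\frac{5\lambda\sqrt{2\gamma}}L+\frac{L^2\varepsilon'}2\le8L^2\varepsilon' .$$

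**Step 4: Conclusion.** Substituting into (8.3) gives

$$\gamma\le64L^4\varepsilon'^2\operatorname{tr}\bar I+\frac{128\pi^2}{L^2}\,\gamma .$$

Since $128\pi^2/L^2<\frac12$, we obtain $\operatorname{tr}\bar I=\Omega(\Gamma/\varepsilon^2)$. Together with (8.2), this proves $NG\ge\kappa\Gamma/\varepsilon^2$, after decreasing $\kappa$ if needed.

The second form of the theorem is immediate if $N\ge\Gamma/\varepsilon^2$. Otherwise it follows from $\log2N=O(\log(\Gamma/\varepsilon^2))$. ∎

## 9 A protocol with linear gain

*Proof of Proposition 2.6.* Put $\beta=\beta(\mathcal P)\in[1,m]$ and $O_a=P_a/\sqrt\beta$. Then $O_u=\sum_au_aO_a$ satisfies $\|O_u\|\le|u|$. We must estimate each $O_a$ to accuracy $\eta=\varepsilon/\sqrt\beta$. Put $L=\lceil256/\eta^2\rceil$, and consider a group of $g$ observables. Note that $g\le m\le\sqrt L$.

**An ideal pointer.** Take $g$ pairs of conjugate variables, with $[Q_a,U_b]=i\delta_{ab}$. Prepare the centred pure Gaussian product state in which each $U_a$ has variance $1/L$ and each $Q_a$ has variance $L/4$. Couple it to $L$ copies in turn by $e^{-iO_U}$, and then measure $Q/L$.

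In the Heisenberg picture, the $a$th reading is

$$\frac{Q_a}L+\frac1L\sum_{t=1}^L\tilde O_a(U)^{(t)},\qquad\tilde O_a(u)=\int_0^1e^{isO_u}O_ae^{-isO_u}\,ds .$$

The first term has root mean square $1/(2\sqrt L)$. For fixed $U=u$, the second term fluctuates about $\operatorname{tr}\rho\tilde O_a(u)$ with root mean square at most $1/\sqrt L$. Taylor's theorem gives

$$\big|\operatorname{tr}\rho\tilde O_a(u)-\operatorname{tr}\rho O_a-b\cdot u\big|\le\tfrac23|u|^2,$$

where $b\cdot u=\frac i2\operatorname{tr}\rho[O_u,O_a]$ and so $|b|\le1$. The total root mean square error is thus at most

$$\frac{5}{2\sqrt L}+\frac{2\sqrt3\,g}{3L}\le\frac4{\sqrt L}\le\frac\eta4 .$$

Each reading fails with probability at most $1/16$.

**A finite pointer.** In the coupling, clip each coordinate of $U$ to $[-1,1]$ and round it to a multiple of $L^{-2}$. This changes the final purified state in norm by at most

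$$L\sqrt g\,(L^{-2}+e^{-L/4})\le1/32.$$

The pointer now stays in the span of the restrictions of its initial wave function to the rounding cells. That span has dimension at most $(2L^2+1)^g$, so $O(g\log(1/\varepsilon))$ qubits hold it.

A median of $O(\log2m)$ runs reduces each failure probability to $1/(3m)$. Choose $g\le m$ as large as the memory permits, and treat the $\lceil m/g\rceil$ groups in turn. If not even $g=1$ fits, measure each Pauli separately. Both cases give the stated bound. ∎

## 10 Example: Pauli estimation

**Lemma 10.1.** Every Pauli set satisfies $\Gamma_\infty\ge m/\beta(\mathcal P)$.

*Proof.* This is the computation of [1, Section 10]. Take $\rho_0=\mathbb 1/d$ and $\Delta(e_a)=P_a/d$. Every POVM satisfies

$$\sum_{a\le m}I_{aa}=\sum_x\sum_a\frac{(\operatorname{tr}M_xP_a)^2}{d\operatorname{tr}M_x}\le\beta(\mathcal P).$$

Some $a$ therefore has $(I^{-1})_{aa}\ge1/I_{aa}\ge m/\beta(\mathcal P)$. ∎

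The threshold in Theorem 2.3 depends on $m$. We remove this dependence by passing to a small subset that is still hard.

**Lemma 10.2.** For some $\beta_0=O(n^6)$, every Pauli set $\mathcal P$ has a nonempty subset $\mathcal P'$ with

$$\beta(\mathcal P')\le\beta_0,\qquad|\mathcal P'|\ge\frac1{2\beta_0\,\delta(\mathcal P)} .$$

*Proof.* Write $\delta=\delta(\mathcal P)\in[1/m,1]$, and let $w$ attain it. Draw $s=\lfloor1/\delta\rfloor$ strings $V_i$ independently from $w$. Put $Z=\sup_X\sum_i|\operatorname{tr}V_iX|^2$, with $X$ as in Lemma 6.2.

The Hermitian and anti-Hermitian parts of such an $X$ have trace norm at most one. By convexity, $\mathbb E|\operatorname{tr}V_iX|^2\le2\delta$. Symmetrization and Lemma 6.2 give

$$\mathbb EZ\le2+2Cn^3\sqrt{\mathbb EZ}.$$

So some sample has $Z\le\beta_0=O(n^6)$. Testing on an eigenstate shows that no string occurs more than $\beta_0$ times in this sample. Let $\mathcal P'$ be the set of its distinct strings. ∎

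For the set of all Paulis, uniform weights give $\delta\le1/(2^n+1)$. The lemma then supplies the large sets mentioned after Proposition 2.6.

*Proof of Theorem 2.5.* Put

$$s=\min\big\{|\mathcal P'|,\ \lfloor\kappa^2/(\beta_0\varepsilon^2)\rfloor\big\}.$$

Suppose first that $s\ge1$, and keep any $s$ strings of $\mathcal P'$. A protocol for $\mathcal P$ also estimates these. By Lemma 10.1 they have $\Gamma_\infty\ge s/\beta_0$, so

$$\varepsilon\le\frac\kappa{\sqrt{s\beta_0}}\le\frac{\kappa\sqrt{\Gamma_\infty}}s .$$

Theorem 2.3 applies and gives

$$NG\ge\frac{\kappa s}{\beta_0\varepsilon^2}=\Omega\!\left(\frac{\min\{1/\delta,\ \varepsilon^{-2}\}}{\beta_0^2\,\varepsilon^2}\right).$$

If $s=0$, then $\varepsilon^{-2}<\beta_0/\kappa^2$. Apply Theorem 2.3 to a single string, for which $\Gamma_\infty\ge1$. It gives $NG\ge\kappa/\varepsilon^2\ge\kappa^3/(\beta_0\varepsilon^4)$. ∎
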